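\documentclass{article}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\ee}{\mathfrak{e}}

\title{Change-point analysis of textual data: a null approximation for every vocabulary size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Milo\v sevi\'c and Perovi\'c obtained the limiting null law of a CUSUM statistic for a fixed number of keywords, assuming independent words and a convergent time profile of the corpus. We prove a finite-sample approximation that needs none of these assumptions, only exchangeability of the words or of whole documents. After an explicit leverage correction, the joint distribution function of the studentized CUSUM statistics at all candidate dates is within $C\delta\log^{21}(e+1/\delta)$ of that of a standardized squared Bessel bridge, for thresholds bounded away from zero relative to the dimension. The number $\delta$ is computed from the data, and $C$ depends on neither the vocabulary nor the calendar. The power of $\delta$ is optimal. For $M$ words drawn from $V+1$ categories of comparable probability, the error is $M^{-1/2}$ up to logarithms, from $V=1$ to $V$ of order $M$. In the same model the uncorrected statistic is calibrated when $V=o(M)$, and this range cannot be extended.

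\medskip\noindent\textbf{Keywords:} CUSUM statistics; large vocabularies; Bessel bridge; Berry--Esseen bound; exchangeability
\end{abstract}

\section{Introduction}

A collection of dated documents can be examined for a structural change by following the frequencies of selected words. Each candidate date splits the collection in two, and one looks for the largest standardized discrepancy between the parts. Calibrating such a test is difficult because vocabularies are large, many words are rare, and words from the same document are dependent.

For a fixed number of categories, the multinomial problem was studied in \cite{HS}. Milo\v sevi\'c and Perovi\'c \cite{MP} allowed the amount of text to vary over time. Their Theorem~3.1 gives a time-changed Brownian bridge limit for the CUSUM vector, and their Corollary~3.4 gives the pivotal limit of its maximal standardized squared length $B^\star$. The vocabulary is fixed, the words are independent, and no rate is given. Their Remark~3.6 leaves a document-level theory open.

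A second line of work lets the dimension diverge. Wang, Zou and Yin \cite{WZY} constructed an asymptotically normal change-point statistic for many categories. Cai, Ke and Turner \cite{CKT} developed a debiased test for prescribed groups of documents. Gaussian process limits are known for $U$-processes with size-dependent kernels \cite{DKP}, for Wald processes of slowly growing dimension \cite{GS}, and for Hotelling-type scans in dimension proportional to the sample size \cite{LX,Li}.

Quantitative results begin with Nagaev's $n^{-1/2}$ bound for boundary crossing by a scalar random walk of length $n$ \cite{Nag}. In growing dimension, the recent Euclidean coupling of \cite{LCH} requires dimension below $n^{1/3}$. Wu \cite{Wu} approximates maxima of Euclidean moving sums by Gaussian quadratic forms. For a single sum, effective-dimension bounds over balls are given in \cite{NSSU}. To our knowledge, no earlier result gives a studentized scan a pivotal approximation of nearly $n^{-1/2}$ accuracy uniformly from fixed to proportional dimension.

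We prove such an approximation for the squared length process, which is all that the test uses. A coupling of the whole vector cannot reach this range (Remark~\ref{rem:vector}). Our correction is the $U$-centering of Sz\'ekely and Rizzo \cite{SR}, applied to a hat matrix. Leverage corrections for a single test of many restrictions appear in \cite{Cal,AS}. The key observation is that the corrected process is a scalar martingale whose conditional variance is almost a function of its current value. We compare it with a diffusion by combining a Lindeberg argument in the style of Bolthausen \cite{Bol} with adaptive steps modeled on Muller's walk on spheres \cite{Mul}.

Section~\ref{sec2} defines the statistics. Section~\ref{sec3} contains the theorem and its consequences, and Section~\ref{sec4} discusses what remains open. The appendices prove the martingale comparison.

\section{Proposed methodology}\label{sec2}

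We retain the following notation from \cite{MP}:
\begin{itemize}
\item $V$ words are tracked over $T$ months, and all other words form category $V+1$;
\item month $i$ contains $N_i$ documents, and $N=\sum_iN_i$;
\item document $j$ of month $i$ has length $n_{ij}$ and count vector $X_{ij}\in\R^V$;
\item the first $k$ months contain $M_k$ words, and $\widehat\pi=M_T^{-1}\sum_{i,j}X_{ij}$;
\item $d_k=\sum_{i\le k}\sum_j(X_{ij}-n_{ij}\widehat\pi)$ is the CUSUM vector.
\end{itemize}
We regard the corpus as $n\ge4$ units with residuals $e_1,\dots,e_n$, in one of two ways.
\begin{itemize}
\item \emph{Word level:} $n=M_T$, $u_k=M_k/M_T$, and $e_a=Z_a-\widehat\pi$, where $Z_a\in\R^V$ is the indicator vector of the $a$th word.
\item \emph{Document level:} $n=N$, $u_k=(N_1+\dots+N_k)/N$, and the $e_a$ are the vectors $X_{ij}-n_{ij}\widehat\pi$ in chronological order.
\end{itemize}
In both cases $\sum_ae_a=0$ and $d_k=\sum_{a\le nu_k}e_a$. Empty months are discarded. If $n$ and the $u_k$ are random, we condition on them. The null hypothesis is
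\[
H_0:\quad e_1,\dots,e_n\ \text{are exchangeable}.
\]
It holds at word level in the multinomial model of \cite{MP}. It holds at document level whenever the pairs $(X_{ij},n_{ij})$ are i.i.d., with arbitrary dependence inside a document.

Let $\widehat\Sigma=n^{-1}\sum_ae_ae_a^\top$, with Moore--Penrose inverse $\widehat\Sigma^+$ and rank $\nu$. For $\varepsilon\in(0,1/2)$ put
\[
Q_k=\frac{d_k^\top\widehat\Sigma^+d_k}{nu_k(1-u_k)},\qquad
k\in\mathcal K=\{k:\varepsilon\le u_k\le1-\varepsilon\}.
\]
At word level, $\max_{k\in\mathcal K}Q_k$ is the statistic $B^\star$ of \cite{MP}. We use that symbol at both levels.

The matrix $P_{ab}=n^{-1}e_a^\top\widehat\Sigma^+e_b$ is an orthogonal projection of rank $\nu$, and $P\mathbf1=0$. Its diagonal entries $h_a$ are the leverages. Set
\[
h=\max_ah_a,\qquad
\omega^2=\frac1\nu\sum_a\Big(h_a-\frac\nu n\Big)^2,\qquad
\kappa^2=1-\frac\nu{n-1}-\frac n{n-2}\,\omega^2 .
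\]
We show below that $\kappa^2\ge0$. The proposed statistic is $\widetilde B=\max_{k\in\mathcal K}\widetilde Q_k$, where
\begin{equation}\label{eq:corr}
\widetilde Q_k=\nu+\frac1\kappa\bigg\{Q_k-\frac{n\nu}{n-1}
-\frac n{n-2}\,\frac{1-2u_k}{u_k(1-u_k)}\sum_{a\le nu_k}\Big(h_a-\frac\nu n\Big)\bigg\}.
\end{equation}
Its accuracy is governed by
\[
\delta=\kappa^{-2}\sqrt{h/\nu}\ \ge\ n^{-1/2}.
\]
At word level no matrix inversion is needed. There, $\nu+1$ is the number of observed categories, and a word from a category with total count $f_r$ has leverage $1/f_r-1/n$.

\section{Asymptotic results}\label{sec3}

Let $\PP^*$ denote probability given the unordered collection of residuals. For a $\nu$-dimensional standard Brownian bridge $B_0$, write $\mathcal Q_\nu(u)=\|B_0(u)\|^2/\{u(1-u)\}$. Fix $x_0\in(0,1)$ and define
\[
\widetilde\D=\sup_{x_k\ge x_0\nu}
\Big|\PP^*\big(\widetilde Q_k\le x_k,\ k\in\mathcal K\big)
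-\PP\big(\mathcal Q_\nu(u_k)\le x_k,\ k\in\mathcal K\big)\Big| .
\]
Define $\D$ in the same way with $Q_k$. If $\nu=0$ or $\kappa=0$, set $\delta=\infty$ and give any undefined distance the value $1$. Put $\varrho(x)=x\log^{21}(e+1/x)$. Positive constants $c,C$ depend only on $\varepsilon$ and $x_0$.

\begin{theorem}\label{thm:main}
Under $H_0$, for all $n$, $V$, $T$ and all monthly totals,
\[
\widetilde\D\le C\varrho(\delta).
\]
\end{theorem}

Taking equal thresholds shows that $\widetilde B$ can be calibrated by $\max_{k\in\mathcal K}\mathcal Q_\nu(u_k)$. Unequal thresholds cover weighted versions of the test. The number of months need not grow.

The proof uses one auxiliary result. For a standard Brownian motion $W$ in $\R^\nu$, let
\[
G(t)=\frac{\|W(t)\|^2-\nu t}{\sqrt\nu},\qquad w(t,y)=t+\frac y{\sqrt\nu}.
\]
Then $G$ is a martingale with $d\langle G\rangle_t=4w(t,G(t))\,dt$. Given $\varepsilon_0\in(0,1)$, a \emph{barrier} is any function $g$ on a finite set $\T\subset[\varepsilon_0,1/\varepsilon_0]$ with $w(t,g(t))\ge\varepsilon_0$. Write $F(g)=\PP(G(t)\le g(t),\ t\in\T)$.

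\begin{proposition}\label{prop}
The following hold for every barrier, with $C$ depending only on $\varepsilon_0$.

\textup{(a)} For $0<d\le1$, $F(g+d)-F(g)\le Cd\sqrt{\log(e/d)}$.

\textup{(b)} Let $0<\eta<1/e$ and $L=\log(1/\eta)$. Let the times $0=\tau_0<\dots<\tau_m\le1/\varepsilon_0$ include $\T$ and satisfy $\Delta_j=\tau_{j+1}-\tau_j\le\eta^2$. Let $(Y_j,\F_j)$ be a martingale with $Y_0=0$ and increments $\xi_j=Y_{j+1}-Y_j$. Call $j<m$ regular if
\[
|Y_j|\le L^2,\quad \PP(|\xi_j|\le\eta\mid\F_j)=1,\quad
\big|\E(\xi_j^2\mid\F_j)-4w(\tau_j,Y_j)\Delta_j\big|\le\eta\Delta_j .
\]
If, with probability at least $1-\eta$, all $j<m$ are regular, then
\[
\big|\PP\big(Y_j\le g(\tau_j)\text{ whenever }\tau_j\in\T\big)-F(g)\big|\le C\eta L^{39/2}.
\]
\end{proposition}

Parts (a) and (b) are proved in Appendices~\ref{appA} and~\ref{appB}, respectively.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
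We may assume that $\delta$ is small, so that $n\ge\delta^{-2}$ is large. Put $\ell=\log(1/\delta)$. Fix a labeling of the residuals. Under $\PP^*$ they arrive in uniformly random order. Let $S_l$ be the set of the first $l$ labels.

\emph{Step 1: algebra.} Define $A^0_{aa}=0$ and
\[
A^0_{ab}=P_{ab}+\frac{h_a+h_b}{n-2}-\frac\nu{(n-1)(n-2)},\qquad a\ne b .
\]
Since $P\mathbf1=0$ and $\sum_ah_a=\nu$, the rows of $A^0$ sum to zero. Hence $A^0$ is orthogonal to $D=P-A^0$ in the Frobenius inner product, and
\[
\|A^0\|_F^2=\langle A^0,P\rangle
=\nu-\frac n{n-2}\sum_ah_a^2+\frac{\nu^2}{(n-1)(n-2)}=\nu\kappa^2 .
\]
For a set $S$ of size $nu$, direct summation gives
\[
\sum_{a,b\in S}A^0_{ab}=\sum_{a,b\in S}P_{ab}-\frac{n\nu}{n-1}u(1-u)
-\frac n{n-2}(1-2u)\sum_{a\in S}\Big(h_a-\frac\nu n\Big).
\]
With $A=A^0/(\kappa\sqrt\nu)$ and $U_l=\sum_{a,b\in S_l}A_{ab}$, it follows that
\begin{equation}\label{eq:QU}
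\widetilde Q_k=\nu+\frac{\sqrt\nu\,U_{nu_k}}{u_k(1-u_k)} .
\end{equation}
The matrix $D$ has diagonal $(h_a)$ and off-diagonal entries $O(h/n)$. Thus $\|D\|_{\rm op}\le C$ and $\nu(1-\kappa^2)=\|D\|_F^2\le Ch\nu$. From
\[
(A^0)^2-\kappa A^0=D+D^2-PD-DP+(1-\kappa)A^0
\]
we obtain $\|(A^0)^2-\kappa A^0\|_F\le C\sqrt{h\nu}$. Also $\sum_b(A^0_{ab})^2\le Ch$, because $\sum_bP_{ab}^2=h_a$. Writing $r_a^2=\sum_bA_{ab}^2$ and $\Xi=A^2-A/\sqrt\nu$, we conclude that
\begin{equation}\label{eq:matrix}
\sum_ar_a^2=1,\qquad \max_ar_a\le C\delta,\qquad \|\Xi\|_F\le C\delta .
\end{equation}

\emph{Step 2: concentration.} Generate the order by independent uniform variables $\vartheta_a$, and put $\chi_a(t)=\mathbf1\{\vartheta_a\le t\}-t$. Let $\Pi$ be a homogeneous multilinear polynomial of degree $d\le3$, and let $|\Pi|$ be the Euclidean norm of its coefficients. Then
\begin{equation}\label{eq:hyper}
\Big\|\sup_{\varepsilon/2\le t\le1}|\Pi(\chi(t))|\Big\|_p\le Cp^{d/2}|\Pi|,\qquad p\ge2 .
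\end{equation}
Indeed, the processes $\chi_a(t)/t$ are independent reverse martingales. So $t^{-d}\Pi(\chi(t))$ is a reverse martingale, and Doob's inequality reduces the claim to $t=\varepsilon/2$. A centered variable in $[-1,1]$ is a conditional expectation of a symmetric sign, so Jensen's inequality reduces it further to independent signs. For these, Bonami's inequality \cite{Bon} gives $\|\Pi\|_p\le p^{d/2}|\Pi|$.

Let $R_{l,a}=\sum_{b\in S_l}A_{ab}$. At the order statistic $t=\vartheta_{(l)}$, the zero row sums give $R_{l,a}=(A\chi)_a$ and $U_l=\chi^\top A\chi$. Expanding $\sum_a(t+\chi_a)(A\chi)_a^2$ with $\chi_a^2=t(1-t)+(1-2t)\chi_a$ yields
\begin{align*}
\sum_{a\in S_l}R_{l,a}^2={}&t^2(1-t)+\frac{tU_l}{\sqrt\nu}
+t(2-3t)\sum_ar_a^2\chi_a+t\sum_{a\ne b}\Xi_{ab}\chi_a\chi_b\\
&+(1-2t)\sum_{a\ne b}A_{ab}^2\chi_a\chi_b
+\sum_{a,b,b'\ \rm distinct}A_{ab}A_{ab'}\chi_a\chi_b\chi_{b'} .
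\end{align*}
Each of the last four sums has coefficient norm at most $C\{\|\Xi\|_F+(\sum_ar_a^4)^{1/2}\}\le C\delta$.

Apply \eqref{eq:hyper} with $p=\ell$, followed by Markov's inequality. For the maximum of $|(A\chi)_a|$ over $a$, sum the $\ell$th moments and use $(\sum_ar_a^\ell)^{1/\ell}\le(C\delta)^{1-2/\ell}\le C\delta$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\max_l|\vartheta_{(l)}-l/n|\le\delta\sqrt\ell$ outside probability $C\delta$. Thus, outside probability $C\delta$, simultaneously for all $u=l/n\ge\varepsilon$,
\begin{equation}\label{eq:good}
\begin{gathered}
|U_l|\le C\ell,\qquad \max_a|R_{l,a}|\le C\delta\sqrt\ell,\\
\Big|\sum_{a\in S_l}R_{l,a}^2-u^2(1-u)-\frac{uU_l}{\sqrt\nu}\Big|\le C\delta\ell^{3/2}.
\end{gathered}
\end{equation}

\emph{Step 3: the martingale.} For $l=n-j\ge\varepsilon n$ and $u=l/n$, put
\[
\F_j=\sigma(S_n,\dots,S_l),\qquad \tau_j=\frac{1-u}u,\qquad Y_j=\frac{n(n-1)}{l(l-1)}U_l .
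\]
Then $Y_0=0$ and $\Delta_j=n/\{l(l-1)\}$. The next label $a$ to be removed is uniform on $S_l$. Since $U_{l-1}=U_l-2R_{l,a}$,
\[
\xi_j=-\frac{2n(n-1)}{(l-1)(l-2)}\Big(R_{l,a}-\frac{U_l}l\Big).
\]
This has conditional mean zero, which is the classical reverse martingale property of $U$-statistics. Under \eqref{eq:good},
\begin{align*}
\frac{\E(\xi_j^2\mid\F_j)}{\Delta_j}
&=\frac{4n(n-1)^2}{(l-1)(l-2)^2}\Big(\sum_{a\in S_l}R_{l,a}^2-\frac{U_l^2}l\Big)\\
&=4w(\tau_j,Y_j)+O(\delta\ell^{3/2}).
\end{align*}
So Proposition~\ref{prop}(b) applies with $\eta=C\delta\ell^{3/2}$.

By \eqref{eq:QU}, at $u=u_k$ the inequality $\widetilde Q_k\le x_k$ is equivalent to
\[
U_l/u^2\le g(\tau_j):=\tau_j(x_k-\nu)/\sqrt\nu .
\]
Here $w(\tau_j,g(\tau_j))=\tau_jx_k/\nu\ge\varepsilon x_0$, and $|Y_j-U_l/u^2|\le\eta$ under \eqref{eq:good}. The representation $B_0(u)=uW((1-u)/u)$ shows that $F(g)$ is the Brownian probability in $\widetilde\D$. Apply both parts of Proposition~\ref{prop} to $g\pm\eta$, with $\varepsilon_0=\varepsilon x_0/2$. The total error is $C\eta L^{39/2}\le C\delta\ell^{21}$.
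\end{proof}

\begin{remark}[Optimality]
The power of $\delta$ cannot be improved, for either the smallest or the largest vocabularies. Take $n$ even and $u_k=1/2$, and consider two corpora: one with two categories of count $n/2$, and one with $n/2$ categories of count $2$. In both, $\omega=0$ and $\delta\asymp n^{-1/2}$. In the first, $Q_k=16(i-n/4)^2/n$ for an integer $i$. In the second, $Q_k$ is an integer. Hence $\widetilde Q_k$ takes $O(\sqrt n)$ values in $(\nu,\nu+\sqrt\nu]$. By the theorem this interval has probability at least $c$ for large $n$. It therefore contains an atom of mass at least $c\delta$, and no continuous law approximates with error $o(\delta)$.
\end{remark}

\begin{remark}\label{rem:vector}
A vector coupling cannot give Theorem~\ref{thm:main}. Take $V+1\le M_T$ equiprobable categories, let $\Sigma_p=\operatorname{Var}(Z_a)$, and let $u_k=1/2$. Then $d_k\in\frac12\mathbb Z^V$. Each coordinate of $\sqrt{M_T}\,\Sigma_p^{1/2}B_0(1/2)$ has variance at least $1/16$, so its expected distance from $\frac12\mathbb Z$ is at least $c$. Since $\Sigma_p^{-1}\succeq(V+1)I$, every coupling satisfies
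\[
\E\big\|M_T^{-1/2}\Sigma_p^{-1/2}d_k-B_0(1/2)\big\|\ge cV/\sqrt{M_T}.
\]
\end{remark}

We next determine when the correction can be omitted. Put $\bar h=\nu^{-1}\sum_ah_a^2=\omega^2+\nu/n$, a quantity that also occurs in the single-sum bounds of \cite{NSSU}. By definition of $\kappa$,
\begin{equation}\label{eq:hbar}
\bar h\le1-\kappa^2\le\frac n{n-2}\bar h\le2\bar h\le2h .
\end{equation}

\begin{corollary}[The uncorrected statistic]\label{cor:raw}
Under $H_0$, $\D\le C\varrho(\delta')$, where $\delta'=\delta+\omega+\nu/n$. If some $u_k$ equals $1/2$, then also $\D\ge c\bar h-C\varrho(\delta)$. Thus $\bar h\to0$ is sufficient for $\D\to0$. It is necessary when $\delta\to0$ and the central split is a candidate.
\end{corollary}

\begin{proof}
For the upper bound we may assume $\delta'$ small. By \eqref{eq:corr} and \eqref{eq:QU}, with $l=nu_k$,
\[
\frac{|Q_k-\widetilde Q_k|}{\sqrt\nu}\le C\Big\{(1-\kappa)|U_l|+\frac{\sqrt\nu}n
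+\frac1{\sqrt\nu}\Big|\sum_a\Big(h_a-\frac\nu n\Big)\chi_a(\vartheta_{(l)})\Big|\Big\}.
\]
By \eqref{eq:hyper} with $p=\log(1/\delta')$, this is at most $C\delta'\log(1/\delta')$ for all $k\in\mathcal K$, outside probability $C\delta'$. Apply Theorem~\ref{thm:main} with $x_0/2$, and then Proposition~\ref{prop}(a).

At $u_k=1/2$ the leverage sum in \eqref{eq:corr} has coefficient zero, so
\[
\PP^*\Big(Q_k\le\nu+\sqrt\nu+\frac\nu{n-1}\Big)=\PP^*\Big(\widetilde Q_k\le\nu+\frac{\sqrt\nu}\kappa\Big).
\]
On $[1,2]$, the density of $(\chi^2_\nu-\nu)/\sqrt\nu$ lies between two positive absolute constants. Moreover, $1/\kappa-1\ge\bar h/2$ and $\sqrt\nu/(n-1)\le C\delta$. The theorem now gives the lower bound, on sending the other thresholds to infinity. Finally, $h/\nu\le\bar h^{1/2}$, so $\bar h\to0$ implies $\delta'\to0$.
\end{proof}

\begin{corollary}[Multinomial sampling]\label{cor:mult}
Let the words be i.i.d.\ with category probabilities $\pi_1,\dots,\pi_{V+1}$, and suppose $\mu=M_T\min_r\pi_r\ge1$. At word level,
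\[
\E\widetilde\D\le\frac{C\log^{22}(eV\mu)}{\sqrt{V\mu}},\qquad
\E\D\le\frac{C\log^{21}(e\mu)}{\sqrt\mu}.
\]
\end{corollary}

\begin{proof}
We may assume $V\mu$ large. Suppose first that $\mu\ge16\log(V\mu)$. By Chernoff's bound, all counts $f_r$ are at least $\mu/2$ outside probability $(V+1)e^{-\mu/8}\le2/(V\mu)$. Then $\nu=V$ and $h\le2/\mu$, so \eqref{eq:hbar} gives $\delta\le C(V\mu)^{-1/2}$.

Otherwise $V\ge V\mu/\{16\log(V\mu)\}$. Let $K$ count the categories with $f_r\ge2$. Since $\sum_ah_a^2\le\sum_{f_r>0}1/f_r\le\nu+1-K/2$, \eqref{eq:hbar} gives $\nu\kappa^2\ge K/2-5$. Hence
\begin{equation}\label{eq:K}
\delta\le\frac{\sqrt\nu}{K/2-5}\qquad\text{if }K>10 .
\end{equation}
Each event $\{f_r\ge2\}$ has probability at least $c$, and these events are pairwise negatively correlated. By Chebyshev's inequality, $K\ge cV$ outside probability $C/V$, and then $\delta\le CV^{-1/2}$. This proves the first bound.

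For the second, the rarest observed category has $f_r\le n/2$ when $\nu\ge1$. It contributes at least $h/2$ to $\sum_ah_a^2$, so $h/\nu\le2\bar h$. Corollary~\ref{cor:raw} therefore gives $\D\le C\varrho(\bar h^{1/2})$, the case $\bar h>1/4$ being trivial. Markov's inequality for the number of empty categories gives $\PP(\nu<V/2)\le4e^{-\mu}$. Also $\E(1/f_r;f_r>0)\le2/\mu$, so $\E(\bar h;\nu\ge V/2)\le8/\mu$. It remains to use $\varrho(x)\le C(x+\mu^{-1/2})\log^{21}(e\mu)$.
\end{proof}

For comparable probabilities, $V\mu\asymp M_T$. The corrected statistic then has error $M_T^{-1/2}$ up to logarithms, and $B^\star$ is calibrated whenever $V=o(M_T)$. If $V\asymp M_T$, then with high probability $\bar h\ge\nu/n$ stays away from zero while $\delta\to0$. In that case the calibration of $B^\star$ already fails for two equal months. Bound \eqref{eq:K} holds for every corpus, so it also covers vocabularies with arbitrarily rare words.

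\begin{corollary}[A calendar-free law]\label{cor:cont}
Let $\mathfrak m=\max_k(u_k-u_{k-1})$, with $u_0=0$. Under $H_0$,
\[
\sup_{x\ge x_0\nu}\Big|\PP^*(\widetilde B\le x)
-\PP\Big(\sup_{\varepsilon\le u\le1-\varepsilon}\mathcal Q_\nu(u)\le x\Big)\Big|
\le C\varrho(\delta+\sqrt{\mathfrak m}).
\]
The same holds for $B^\star$ with $\delta'$ in place of $\delta$.
\end{corollary}

\begin{proof}
We may assume $\mathfrak m$ small. Take $\eta=\sqrt{\mathfrak m}$ and $L=\log(1/\eta)$. Apply (E1) of Appendix~\ref{appA} first with $s=1$, and then with $s=\mathfrak m$ on $O(1/\mathfrak m)$ intervals. Outside probability $C\eta$, the supremum of $(\mathcal Q_\nu(u)-\nu)/\sqrt\nu=G(\tau)/\tau$ exceeds its maximum over the grid by at most $C\eta L^2$. Now use Proposition~\ref{prop}(a), with Theorem~\ref{thm:main} or Corollary~\ref{cor:raw}.
\end{proof}

Under the hypotheses of \cite{MP}, we have $\delta'\to0$ and $\mathfrak m\to0$ in probability, and $\PP(\nu=V)\to1$. As $x_0$ is arbitrary, their limit law for $B^\star$ is a special case.

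\begin{remark}[Dependence within documents]
At document level, Theorem~\ref{thm:main} requires no model and no moment condition. It covers the Dirichlet mixtures of \cite{MP} and supplies the argument called for in their Remark~3.6. By \eqref{eq:hbar}, $\delta\le2\sqrt{h/\nu}$ whenever $h\le1/4$. This is of order $N^{-1/2}$ if the leverages are comparable. As with their nonparametric bootstrap, the document lengths must be stable in distribution, while the numbers of documents per month are unrestricted.
\end{remark}

\section{Concluding remarks and outlook}\label{sec4}

After the correction \eqref{eq:corr}, one family of reference laws calibrates the CUSUM scan for small and large vocabularies, for words and for documents. The error bound is computed from the leverages and has the optimal polynomial order.

The logarithmic exponent and the constants have not been optimized. The bound describes a rate and is not a numerical guarantee at moderate sample sizes, and we report no simulations. The power of the test, vanishing trimming, and dependence between documents are left for future work. The proof uses only exchangeability and $\sum_ae_a=0$, so it applies unchanged to centered embeddings of i.i.d.\ documents under a fixed embedding map, an extension suggested in \cite{MP}.

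\begin{appendices}

\section{Properties of the limiting process}\label{appA}

In the appendices, constants depend only on $\varepsilon_0$, all times are at most $C$, and $\eta$ is sufficiently small. The symbol $\nn$ denotes a \emph{negligible} quantity, meaning one bounded by $Ce^{-cL^2}$. It remains negligible after multiplication by a fixed power of $1/\eta$. For $w(t,y)\ge0$, let $\PP_{t,y}$ be the law of the Markov process $G$ started from $G(t)=y$. We realize it by taking $W(t)=(r,0,\dots,0)$ with $r=\sqrt{\nu w(t,y)}$.

\begin{proof}[Proof of Proposition~\ref{prop}(a)]
By Pr\'ekopa's theorem \cite{Pre}, the Gaussian measure of the dilates of a convex set is log-concave. Thus
\[
\phi(x)=\log\PP\big(\|W(t)\|\le x\sqrt{\nu w(t,g(t))},\ t\in\T\big)
\]
is concave. Confining each coordinate of $W$ to a fixed interval gives $\phi(1/2)\ge-C\nu$. Therefore
\[
F(g+d)-F(g)\le\phi(1+Cd/\sqrt\nu)-\phi(1)\le Cd\sqrt\nu .
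\]
For a second bound, write $W(\varepsilon_0)=R\theta$ with $\|\theta\|=1$. Condition on $\theta$ and on the later increments. The density of $R$ is bounded uniformly in $\nu$. We have $\partial G(t)/\partial R=2(R+b_t)/\sqrt\nu$, where $b_t=\langle\theta,W(t)-W(\varepsilon_0)\rangle$ is a scalar Brownian motion. If $\sup|b_t|\le\sqrt{\varepsilon_0\nu}/4$, then $\max_\T(G-g)$ increases in $R$ at rate at least $c$ on $R\ge\sqrt{\varepsilon_0\nu}/2$. The excluded events have probability at most $Ce^{-c\nu}$, so
\[
F(g+d)-F(g)\le Cd+Ce^{-c\nu}.
\]
Use the first bound when $\nu\le c^{-1}\log(e/d)$ and the second otherwise.
\end{proof}

We need two elementary estimates.
\begin{itemize}
\item[(E1)] Let $|y|\le3L^2$ and $\eta^2\le s\le1$. Under $\PP_{t,y}$, outside a negligible event, $G$ stays within $L^2\sqrt s$ of $y$ for time $Cs$.
\item[(E2)] Let $y'<y$ and $w(t,y')\ge\varepsilon_0/4$. Drive $G$ and $G'$, started from $y$ and $y'$ at time $t$, by the same Brownian increments. Outside a negligible event, $G-G'\le L(y-y')$ at all times, and $G-G'\ge(y-y')/2$ for time $L^{-3}$.
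\end{itemize}
For (E1), recall Freedman's inequality \cite{Fre}. A martingale with jumps at most $\eta$ and total conditional variance at most $v$ moves a distance $x$ with probability at most $2\exp\{-x^2/(2v+2\eta x)\}$. The same holds for continuous martingales, with $\eta=0$. Until $G$ leaves the stated interval, its variance rate is at most $CL^2$, and (E1) follows.

For (E2), let $b$ be the increment of the first Brownian coordinate. Then $G-G'=(y-y')\{1+2b/(r+r')\}$ with $r+r'\ge c$, and Gaussian tail bounds finish the proof.

\begin{lemma}\label{lem:smooth}
Let $\psi:\R\to[0,1]$ be nonincreasing, $v(t,y)=\E_{t,y}\psi(G(t^*))$, and $s=t^*-t>0$. On $\{w\ge0\}$, the function $v$ is smooth, $v_y\le0$, and $v_t+2wv_{yy}=0$. Moreover:

\textup{(a)} $|\partial_y^iv|\le Cs^{-i}$ for $1\le i\le4$.

\textup{(b)} Suppose $w\ge\varepsilon_0/4$ and $\eta^2\le s\le L^{-3}$. Both $f=-v_y+e^{-L^2/8}$ and $f=1-v+e^{-L^2/8}$ satisfy
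\[
|\partial_y^if|\le C(L/\sqrt s)^if,\qquad 1\le i\le3 .
\]
\end{lemma}

\begin{proof}
The differential equation is the backward heat equation in the variable $y$. The Poisson mixture representation of the noncentral chi-square law gives $v=\E a_J$, where
\[
J\sim\operatorname{Poisson}(\lambda),\qquad \lambda=\frac{\nu w}{2s},\qquad
a_k=\E\,\psi\Big(\frac{2s\Gamma_{\nu/2+k}-\nu t^*}{\sqrt\nu}\Big),
\]
and $\Gamma_\alpha$ is a standard gamma variable of shape $\alpha$. The sequence $a_k$ is nonincreasing. With $\nabla$ denoting the forward difference, $\partial_y^iv=(\sqrt\nu/2s)^i\,\E\nabla^ia_J$.

Put $\alpha=\nu/2+k$, and let $(\alpha)_i$ be the rising factorial. The $i$th difference of the gamma density in its shape equals that density times
\[
\sum_{l=0}^i(-1)^{i-l}\binom il\frac{x^l}{(\alpha)_l}.
\]
This is a multiple of a Laguerre polynomial, and its second moment under $\Gamma_\alpha$ is $i!/(\alpha)_i$. Hence $|\nabla^ia_k|\le\sqrt{i!}\,(2/\nu)^{i/2}$, which proves (a).

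In particular, both $-v_y$ and $1-v$ have the form $\E b_J$ with $0\le b_k\le\eta^{-2}$. We have $\partial_\lambda^i\E b_J=\E(b_J\mathsf c_i)$, with the Charlier polynomials
\[
\mathsf c_1=\frac{J-\lambda}\lambda,\quad
\mathsf c_2=\frac{(J-\lambda)^2-J}{\lambda^2},\quad
\mathsf c_3=\frac{(J-\lambda)^3-3J(J-\lambda)+2J}{\lambda^3}.
\]
They satisfy $\E\mathsf c_i^2=i!\lambda^{-i}$. Under the hypotheses of (b), $\lambda\ge L^2$. On $\{|J-\lambda|\le L\sqrt\lambda\}$ we have $|\mathsf c_i|\le C(L/\sqrt\lambda)^i$. The complement has probability at most $2e^{-L^2/3}$. The Cauchy--Schwarz inequality on the complement gives
\[
|\partial_\lambda^i\E b_J|\le C(L/\sqrt\lambda)^i\big(\E b_J+e^{-L^2/8}\big).
\]
Since $\partial_y\lambda/\sqrt\lambda=(2sw)^{-1/2}$, (b) follows.
\end{proof}

\section{Barrier crossing by a martingale}\label{appB}

We work under the hypotheses of Proposition~\ref{prop}(b). Let $\beta$ be the first irregular index, with $\beta=\infty$ if there is none. By Freedman's inequality, (E1) also holds for $Y$ stopped at $\beta$, conditionally on the past at any stopping time.

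A conditional variance is nonnegative, so $w(\tau_j,Y_j)\ge-\eta/4$ for $j<\beta$. To remain in the state space of $G$, we use the shifted times $t_j=\tau_j+2\eta$ and move $\T$ and $g$ with them. For regular $j$ we then have $w(t_j,Y_j)\ge\eta$, and the variance condition holds with $9\eta$ in place of $\eta$. The shift is removed at the end.

Let $v$ solve $v_t+2wv_{yy}=0$, let $j$ be regular, and let $y$ be $\F_j$-measurable with $|y-Y_j|\le1$. Suppose that the rectangle $[t_j,t_{j+1}]\times[y-\eta,y+\eta]$ lies in $\{w\ge0\}$ and that $|\partial_y^iv|\le K_i$ there. Then
\begin{equation}\label{eq:taylor}
\begin{split}
&\big|\E\{v(t_{j+1},y+\xi_j)\mid\F_j\}-v(t_j,y)\big|\\
&\qquad\le C\Delta_j\big\{(\eta+|y-Y_j|)K_2+\eta L^2K_3+\eta^2L^4K_4\big\}.
\end{split}
\end{equation}
To see this, expand about $(t_{j+1},y)$, to second order in space and first order in time. The leading terms cancel up to the $K_2$ term. For the remainders use $w\le CL^2$, $\E(|\xi_j|^3\mid\F_j)\le C\eta L^2\Delta_j$, and
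\[
\partial_t(wv_{yy})=v_{yy}-4\nu^{-1/2}wv_{yyy}-2w^2v_{yyyy}.
\]

Put $\gamma=\eta L^7$. The next lemma compares $Y$ and $G$ at a single time.

\begin{lemma}\label{lem:one}
Let $j<j'$ with $t_{j'}-t_j\le2L^{-5}$, and let $\psi:\R\to[0,1]$ be nonincreasing. On $\{j<\beta,\ w(t_j,Y_j)\ge\varepsilon_0/2\}$,
\[
\E\{\psi(Y_{j'}+\gamma)\mid\F_j\}-\ee\le\E_{t_j,Y_j}\psi(G(t_{j'}))
\le\E\{\psi(Y_{j'}-\gamma)\mid\F_j\}+\ee,
\]
where $\ee=\PP(\beta\le j'\mid\F_j)+\nn$.
\end{lemma}

\begin{proof}
Set $t^*=t_{j'}+\eta^2L^6$, $s_i=t^*-t_i$, and $v(t,y)=\E_{t,y}\psi(G(t^*)+\gamma/2)$. Introduce the deterministic drift
\[
D_i=\eta L^5\sum_{k=j}^{i-1}\frac{\Delta_k}{s_k}\le2\eta L^6 .
\]
Stop at $j'$, at $\beta$, or when $w(t_i,Y_i)<\varepsilon_0/3$, whichever comes first. The third possibility is negligible by (E1).

Before stopping, let $y=Y_i+D_i$ and $f=-v_y+e^{-L^2/8}$. On $[t_i,t_{i+1}]\times[y-2\eta,y+2\eta]$, Lemma~\ref{lem:smooth}(b) and the differential equation give
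\[
|\partial_y\log f|\le CL/\sqrt{s_i},\qquad |\partial_t\log f|\le CL^4/s_i .
\]
Since $\eta^2L^6\le s_i\le3L^{-5}$, the function $f$ stays within a factor $2$ of $f_i=f(t_i,y)$ on this rectangle. The right side of \eqref{eq:taylor} is therefore at most
\[
C\Delta_if_i\Big(\frac{\eta L^7}{\sqrt{s_i}}+\frac{\eta L^4}{s_i}+\frac{\eta^2L^7}{s_i^{3/2}}\Big)
\le CL^{-1/2}f_i\,(D_{i+1}-D_i).
\]
Adding $D_{i+1}-D_i\le\eta$ to the space variable lowers $v$ by at least $(f_i/2-e^{-L^2/8})(D_{i+1}-D_i)$. Hence $v(t_i,Y_i+D_i)-e^{-L^2/8}D_i$ is a supermartingale up to the stopping time.

By (E1), $G$ moves at most $\eta L^5$ during $[t_{j'},t^*]$, outside a negligible event. So, when $j'$ is reached,
\[
v(t_{j'},Y_{j'}+D_{j'})\ge\psi(Y_{j'}+\gamma)-\nn .
\]
For the same reason, $v(t_j,Y_j)\le\E_{t_j,Y_j}\psi(G(t_{j'}))+\nn$. Optional stopping gives the left inequality. Reversing the signs of $D_i$ and $\gamma$ gives a submartingale, and hence the right inequality.
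\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}(b)]
\emph{Step 1: adaptive steps.} Let $\zeta$ be the first index with $t_\zeta\in\T$ and $Y_\zeta>g(t_\zeta)$, or $\infty$ if there is none. Put $\bar\zeta=\min(\zeta,\beta)$.

The \emph{scales} are the numbers $2^{-i}L^{-5}$, $i\ge0$, that are at least $\eta^2L^{10}$. There are at most $CL$ of them, and the smallest satisfies $\gamma\le L^2\sqrt{s_{\min}}\le2\gamma$. Call a scale $s$ \emph{safe} at $j$ if
\[
g(t)>Y_j+2L^2\sqrt s\qquad\text{for all }t\in\T\cap(t_j,t_j+3s].
\]
Define a walk on the indices, starting from $0$. At index $j$, apply the first of the following rules that is relevant:
\begin{itemize}
\item if $\bar\zeta\le j$, the walk \emph{fails};
\item if $j=m$, it \emph{succeeds};
\item if no scale is safe, it is \emph{absorbed};
\item otherwise it takes the largest safe scale $s$ and moves to the first $j'$ with $t_{j'}\ge t_j+s$, or to $m$ if there is none.
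\end{itemize}
There are at most $C\eta^{-2}$ steps. By safety and (E1), the probability of failure is at most $\eta+\nn$.

\emph{Step 2: the number of steps.} We claim that, outside a negligible event, there are at most $n_*=\lceil CL^{11}\rceil$ steps. Those of scale at least $L^{-11}$ number at most $CL^{11}$, because total time is bounded.

Fix a scale $s<L^{-11}$ and put $\sigma=L^2\sqrt s\ge\gamma$. At most one step of this scale starts in each cell $[ks,(k+1)s)$. Let $E_k$ be the event that one does, say at $j$. Then $2s$ is unsafe at $j$, so $\T\cap[ks,(k+7)s]$ is nonempty. Let $t_q$ minimize $g$ on this set. On $E_k$,
\[
Y_j\ge g(t_q)-3\sigma .
\]
Let $p$ be the last index with $t_p\le ks-L^6s$. It exists because $t_q\ge\varepsilon_0$. The indices $p$ and $q$ are deterministic, $L^6s\le t_q-t_p\le2L^{-5}$, and $E_k\subset\{\bar\zeta>p\}$. We show that on $\{\bar\zeta>p\}$,
\begin{equation}\label{eq:harnack}
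\PP(E_k\mid\F_p)\le C\,\PP(\bar\zeta\le q\mid\F_p)+\nn .
\end{equation}

If $w(t_p,Y_p)<\varepsilon_0/2$, then $g(t_q)-Y_p\ge\varepsilon_0/3$, and $E_k$ is negligible by (E1). Otherwise write $\phi(y,x)=\PP_{t_p,y}(G(t_q)>g(t_q)+x)$ and $\ee=\PP(\beta\le q\mid\F_p)+\nn$. Then
\begin{align*}
\PP(E_k\mid\F_p)&\le\PP(Y_q>g(t_q)-6\sigma\mid\F_p)+\ee &&\text{by (E1)}\\
&\le\phi(Y_p,-7\sigma)+C\ee &&\text{by Lemma~\ref{lem:one}}\\
&\le\phi(Y_p+16\sigma,\sigma)+C\ee &&\text{by (E2)}\\
&\le C\phi(Y_p,\sigma)+C\ee &&\text{by Lemma~\ref{lem:smooth}(b)}\\
&\le C\,\PP(Y_q>g(t_q)\mid\F_p)+C\ee &&\text{by Lemma~\ref{lem:one}.}
\end{align*}
The fourth line uses $|\partial_y\log(\phi+e^{-L^2/8})|\le CL/\sqrt{L^6s}=C/\sigma$. This proves \eqref{eq:harnack}.

As $k$ varies, each index lies in at most $CL^6$ of the windows $(p,q]$. At any stopping time, at most $CL^6$ of the current and future cells have a window that has already begun. Sum \eqref{eq:harnack} over the other future cells. The conditional expected number of remaining steps of scale $s$ is then at most $CL^6$. By Markov's inequality, each further batch of $\lceil2CL^6\rceil$ such steps occurs with conditional probability at most $1/2$. So there are at most $CL^8$ of them outside a negligible event. Summing over the scales proves the claim.

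\emph{Step 3: comparison over one step.} Define
\[
\Phi_x(t,y)=\PP_{t,y}\big(G(t')\le g(t')+x\text{ for all }t'\in\T,\ t'>t\big),
\]
and extend it to $w<0$ by its value at $w=0$. It is nondecreasing in $x$. It is nonincreasing in $y$ by Anderson's theorem \cite{And}, which says that the centered Gaussian measure of a symmetric convex set does not increase as the set is translated outward along a ray. Also $\Phi_x(t_m,\cdot)=1$.

Put $a=n_*L\gamma\le C\eta L^{19}$. For a step from $j$ to $j'$ we claim that
\begin{align}
\Phi_x(t_j,Y_j)&\le\E\{\Phi_{x+L\gamma}(t_{j'},Y_{j'})\mid\F_j\}+{\rm err}_j,&-2a&\le x\le0,\label{eq:low}\\
\E\{\Phi_x(t_{j'},Y_{j'})\mid\F_j\}&\le\Phi_{x+L\gamma}(t_j,Y_j)+{\rm err}_j,&0&\le x\le a,\label{eq:up}
\end{align}
where the errors along the walk have total expectation at most $C\eta L^{17}$.

Suppose first that $w(t_j,Y_j)\ge\varepsilon_0/2$. The Markov property gives
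\[
\Phi_x(t_j,Y_j)\le\E_{t_j,Y_j}\Phi_x(t_{j'},G(t_{j'})).
\]
For $x\ge0$ the two sides differ by $\nn$, by safety and (E1). By (E2),
\[
\Phi_x(t,y-\gamma)\le\Phi_{x+L\gamma}(t,y)+\nn\qquad\text{if }w(t,y-\gamma)\ge\varepsilon_0/4 .
\]
At $t=t_{j'}$, this condition holds for $y=Y_{j'}$ and $y=Y_{j'}+\gamma$ outside conditional probability $\ee$, with $\ee$ as in Lemma~\ref{lem:one}. That lemma now gives \eqref{eq:low} and \eqref{eq:up} with ${\rm err}_j=C\ee$.

Suppose next that $w(t_j,Y_j)<\varepsilon_0/2$. Then $g(t)\ge Y_j+\varepsilon_0/3$ on $\T\cap(t_j,t_j+3L^{-5}]$, so the step has scale $s=L^{-5}$. Let
\[
v(t,y)=\E_{t,y}\Phi_x(t_j+3s,G(t_j+3s)).
\]
By (E1), $|v-\Phi_x|\le\nn$ when $t_j\le t\le t_j+2s$, $|y-Y_j|\le L^{-1/2}$ and $w\ge0$. Sum \eqref{eq:taylor} over the step up to $\beta$, with $y$ equal to the current value of $Y$. Lemma~\ref{lem:smooth}(a) allows $K_i=CL^{5i}$. We obtain
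\[
\big|\E\{\Phi_x(t_{j'},Y_{j'})\mid\F_j\}-\Phi_x(t_j,Y_j)\big|\le C\eta L^{12}+C\ee,
\]
which implies both inequalities.

There are at most $CL^5$ steps of this second kind. The events $\{j<\beta\le j'\}$ are disjoint along the walk, so the terms $\ee$ have total expectation at most $\eta+\nn$. The claim follows.

\emph{Step 4: iteration.} Stop the walk when it ends or after $n_*$ steps, and let $J$ be its final index. Iterating \eqref{eq:low} from level $-2a$, and \eqref{eq:up} from level $a$, gives
\begin{align*}
\Phi_{-2a}(t_0,0)&\le\E\Phi_{-a}(t_J,Y_J)+C\eta L^{17},\\
\E\Phi_0(t_J,Y_J)&\le\Phi_a(t_0,0)+C\eta L^{17}.
\end{align*}
At absorption, some $t\in\T\cap(t_J,t_J+3s_{\min}]$ has $g(t)\le Y_J+4\gamma$. By (E1), $\Phi_{-a}(t_J,Y_J)$ is then negligible. Also $Y$ exceeds $g-a$ at $t$, unless $\beta<\infty$ or a negligible event occurs. At success, $\zeta=\infty$ and $\Phi_0(t_J,Y_J)=1$. Using Steps 1 and 2, we obtain
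\begin{align*}
\Phi_{-2a}(t_0,0)&\le\PP(\zeta=\infty)+C\eta L^{17},\\
\PP(Y\le g-a\text{ on }\T)&\le\Phi_a(t_0,0)+C\eta L^{17}.
\end{align*}
Applying the second inequality to the barrier $g+a$ yields
\begin{equation}\label{eq:sandwich}
\Phi_{-2a}(t_0,0)-C\eta L^{17}\le\PP(\zeta=\infty)\le\Phi_{2a}(t_0,0)+C\eta L^{17}.
\end{equation}

\emph{Step 5: removing the shift.} The first barrier time is at least $t_0+\varepsilon_0$. By Lemma~\ref{lem:smooth}(a), $\Phi_x(t_0,\cdot)$ is $C$-Lipschitz. Since $\E_{0,0}|G(t_0)|\le C\eta$, we have $|\Phi_x(t_0,0)-\Phi_x(0,0)|\le C\eta$.

Choose $\theta>0$ with $(1+\theta)^2=1+2\eta/\varepsilon_0$. For $\tau\ge\varepsilon_0$, the process $W(\tau+2\eta)$ has the law of $W(\tau)+\theta W(\varepsilon_0)$. Hence $G(\tau+2\eta)$ has, as a process, the law of
\[
G(\tau)+\frac{2\theta}{\sqrt\nu}\langle W(\tau)-W(\varepsilon_0),W(\varepsilon_0)\rangle
+\frac{2\eta}{\varepsilon_0}G(\varepsilon_0).
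\]
Outside a negligible event, $|G(\varepsilon_0)|\le L^2$, and so $\|W(\varepsilon_0)\|\le CL\sqrt\nu$. Conditioning on $W(\varepsilon_0)$ then shows that the last two terms are uniformly $O(\eta L^2)$ outside a negligible event. Part (a), applied with $\varepsilon_0/2$ to the original barrier, gives
\[
|\Phi_{\pm2a}(t_0,0)-F(g)|\le Ca\sqrt L\le C\eta L^{39/2}.
\]
Together with \eqref{eq:sandwich}, this completes the proof.
\end{proof}

\end{appendices}

\end{document}
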